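# A short proof of the PAC-Bayes bound for stable algorithms with Gaussian randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivasplata et al. (2018) bounded the risk of a Hilbert space valued algorithm, randomized by Gaussian noise, in terms of its hypothesis sensitivity. Their proof joins the PAC-Bayes theorem to a concentration inequality built from McDiarmid's inequality and a separate martingale estimate of the mean. We give a self-contained proof in which one short induction replaces this whole concentration argument, and Markov's inequality is applied once. The same bound then holds for the two-sided divergence, with probability $1-\delta$ in place of $1-2\delta$.

## 1 Introduction

This paper concerns a result that links stability of learning algorithms with PAC-Bayes analysis. Rivasplata, Parrado-Hernández, Shawe-Taylor, Sun and Szepesvári (2018) showed that a stable algorithm, once Gaussian noise is added to its output, satisfies a dimension-free risk bound. They drew on the stability analysis of Bousquet and Elisseeff (2002), and on the distribution-dependent priors of Catoni (2007), Lever et al. (2010) and Parrado-Hernández et al. (2012).

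Their idea, which we keep, is to compare the output of the algorithm with its expected output. They bound the mean of the distance between the two, then bound the fluctuation of the distance about that mean. They square the result and insert it into the PAC-Bayes theorem through a union bound.

We work with the squared distance from the start. In a Hilbert space a square can be expanded, and the cross term is a real random variable to which Hoeffding's lemma applies. A single induction then controls the mean and the fluctuation together, with no loss in the constants. The resulting exponential moment cancels the cost of moving the Gaussian to the expected output, so no tail bound for the distance is needed.

## 2 Main Result(s)

The training sample $S_n=(Z_1,\dots,Z_n)$ consists of i.i.d. examples with law $P$ on a measurable space $\mathcal Z$. Its empirical measure is $P_n$. A learning algorithm is a measurable map $\mathsf A:\bigcup_n\mathcal Z^n\to\mathcal H$, where $\mathcal H$ is a real separable Hilbert space.

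**Definition 1.** The *hypothesis sensitivity coefficient* $\beta_n$ of $\mathsf A$ is the supremum of $\|\mathsf A(z_{1:n})-\mathsf A(z'_{1:n})\|$ over pairs of $n$-tuples that differ in at most one entry.

We assume $\beta_n<\infty$, since otherwise there is nothing to prove. Then $\mathsf A(S_n)$ is bounded, so it has a mean in $\mathcal H$.

Gaussian randomization has the same meaning as in Rivasplata et al. (2018). Identify $\mathcal H$ with $\mathbb R^d$ or $\ell_2$, and let $\mathcal C$ be $\mathbb R^d$ or $\mathbb R^{\mathbb N}$ accordingly. Then $\mathcal N(w,\sigma^2I)$ is the law on $\mathcal C$ of $w+\sigma G$, where $G$ has i.i.d. standard normal coordinates.

The loss is any measurable function $\ell:\mathcal C\times\mathcal Z\to[0,1]$. This range is implicit in the original statement, which uses a Bernoulli divergence and rests on a PAC-Bayes theorem for the 0-1 loss. For $\nu\in\{P,P_n\}$, the risks of $w\in\mathcal C$ and of a distribution $Q$ on $\mathcal C$ are
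$$R(w,\nu)=\int\ell(w,z)\,d\nu(z),\qquad R(Q,\nu)=\int R(w,\nu)\,dQ(w).$$

Risks are compared by
$$KL(q\Vert p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$
With the usual boundary conventions, this is a jointly convex, lower semicontinuous function from $[0,1]^2$ to $[0,\infty]$. Its one-sided version is $KL_+(q\Vert p)=KL(q\Vert p)\mathbf 1[q<p]$.

### 2.1 The bound for stable algorithms

**Theorem 2.** *Let $\mathsf A$ have hypothesis sensitivity coefficient $\beta_n$. Fix $\sigma^2>0$ and $\delta\in(0,1)$, and let $Q=\mathcal N(\mathsf A(S_n),\sigma^2I)$. With probability at least $1-\delta$,*
$$
KL\big(R(Q,P_n)\,\Vert\,R(Q,P)\big)\le
\frac{\dfrac{n\beta_n^2}{2\sigma^2}\Big(1+\sqrt{\tfrac12\log\tfrac1\delta}\Big)^2+\log\dfrac{n+1}{\delta}}{n}.
$$

Theorem 2 of Rivasplata et al. (2018) asserts this inequality for $KL_+$, with probability at least $1-2\delta$. It follows because $KL_+\le KL$.

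### 2.2 The bound for SVM

Let the examples be $Z_i=(X_i,Y_i)$ with $Y_i\in\{-1,1\}$, and let $\varphi$ be a feature map into the unit ball of $\mathcal H$. For $\lambda>0$, the SVM weight vector $W_n$ minimizes
$$\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max\{0,\,1-Y_i\langle w,\varphi(X_i)\rangle\}.$$
Here $\beta_n\le 2/(\lambda n)$ (Bousquet and Elisseeff, 2002), so the original application carries over.

**Corollary 3.** *Fix $\sigma^2>0$ and $\delta\in(0,1)$, and let $Q=\mathcal N(W_n,\sigma^2I)$. With probability at least $1-\delta$,*
$$
KL\big(R(Q,P_n)\,\Vert\,R(Q,P)\big)\le
\frac{2}{\sigma^2\lambda^2n^2}\Big(1+\sqrt{\tfrac12\log\tfrac1\delta}\Big)^2+\frac1n\log\frac{n+1}{\delta}.
$$

## 3 Comparison to other proofs

We call $\mathsf A(S_n)-\mathbb E\mathsf A(S_n)$ the *displacement*.

### 3.1 Proof of Rivasplata et al. (2018)

The original proof is the simplest earlier one we know that gives the stated constants for all $\sigma$ and $\delta$. The table compares it with ours after unfolding the theorems it quotes.

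| Task | Original proof | This proof |
|---|---|---|
| Mean norm of the displacement | Doob decomposition, orthogonality of increments, Jensen's inequality | No separate step |
| Fluctuation of the displacement | McDiarmid (1989): a second Doob decomposition, Hoeffding's lemma, a Chernoff bound | One induction using Hoeffding's lemma |
| Passage to the risks | General change of measure, divergence between Gaussians, convexity, a binomial sum, Markov's inequality | Gaussian shift, convexity, a binomial sum |
| Conclusion | Union bound over two tail events | Markov's inequality for a geometric mean |

The main saving is in the first two rows. Our Lemma 4 takes the place of their Theorem 5, Lemma 6 (with its appendix), Theorem 7 and Corollary 8.

The third row contains no new idea. Our Lemma 5 is the classical PAC-Bayes argument (Seeger, 2002; Langford, 2005; Germain et al., 2009), specialized to two Gaussians and stopped before Markov's inequality. The extension of that argument to losses in $[0,1]$ appears in Maurer (2004).

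### 3.2 Other routes to concentration

The Efron–Stein inequality could supply the first row of the table, but McDiarmid's inequality would still be needed for the second. Another route to a tail bound combines a regret inequality for online gradient descent with a scalar martingale inequality (Rakhlin and Sridharan, 2017).

The inequality of Pinelis (1994) for Hilbert space valued martingales bounds the squared norm of the displacement by $2n\beta_n^2\log(2/\delta)$. This does not recover the theorem, because the coefficient of $\log(1/\delta)$ is four times too large.

### 3.3 Exponential moments of squared distances

The closest later work we know is Maurer (2024), which bounds the risk of a single draw from $Q$. It also passes through an exponential moment of the squared norm of the displacement. That moment comes from a concentration inequality for self-bounding functions, and the result requires $\sigma^2$ to exceed a constant multiple of $n\beta_n^2$.

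Our induction absorbs a cross term by changing the parameter of a moment generating function. This device was used by Harvey et al. (2019) for contracting recursions in stochastic gradient descent. Our recursion has no contraction. Its bounds telescope, and they give constants good enough for Theorem 2.

### 3.4 Related bounds

Lampert et al. (2026) bound the approximate max-information of the Gaussian mechanism. Nguyen-Cung and Nguyen (2026) obtain bounds of optimal order for the difference of risks under uniform stability of the loss. These results control different quantities, and we do not use them.

## 4 Proofs

We use two textbook facts, both proved in Appendix A.

**Hoeffding's lemma** (Hoeffding, 1963). If a real random variable $\xi$ has mean zero and takes values in an interval of length $b$, then $\mathbb Ee^{\xi}\le e^{b^2/8}$.

**Gaussian shift.** Let $G\sim\mathcal N(0,I)$ and $v\in\mathcal H$. Then $\langle v,G\rangle$ has mean zero, and every measurable $\phi:\mathcal C\to[0,\infty]$ satisfies
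$$\mathbb E\Big[\phi(G+v)\,e^{-\langle v,G\rangle-\|v\|^2/2}\Big]=\mathbb E\,\phi(G).\tag{1}$$

Throughout this section, let
$$
m=\mathbb E\mathsf A(S_n),\qquad V=\frac{\mathsf A(S_n)-m}{\sigma},\qquad K=\frac{\|V\|^2}{2},\qquad
\Delta=n\,KL\big(R(Q,P_n)\Vert R(Q,P)\big).
$$
We bound the means of $e^{K/t}$ and $e^{\Delta-K}$, and then combine the two so that $K$ cancels.

### 4.1 Vector-valued functions of the sample

**Lemma 4.** *Let $f:\mathcal Z^n\to\mathcal H$ be measurable with $\mathbb Ef(S_n)=0$. Suppose that changing one argument moves $f$ by at most $c$ in norm, and put $a=c^2/4$. Then for every $t>na$,*
$$\mathbb E\exp\Big(\frac{\|f(S_n)\|^2}{2t}\Big)\le\Big(\frac{t}{t-na}\Big)^2.$$

*Proof.* We use induction on $n$. For $n=0$ we have $f=0$, and both sides equal $1$.

For $n\ge1$, let $g(z_{1:n-1})=\mathbb Ef(z_{1:n-1},Z_n)$. Averaging preserves both hypotheses, so $g$ satisfies them with $n-1$ arguments and the same $c$.

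Fix $z_{1:n-1}$ and write $f(z_{1:n-1},Z_n)=x+D$, where $x=g(z_{1:n-1})$. The vector $D$ has mean zero, and any two of its values are within distance $c$. Hence $\|D\|=\|D-\mathbb ED\|\le c$, and $\langle x,D\rangle$ is a mean-zero variable in an interval of length $c\|x\|$. Expanding the square and applying Hoeffding's lemma gives
$$
\mathbb E\exp\Big(\frac{\|x+D\|^2}{2t}\Big)
\le\exp\Big(\frac{\|x\|^2+c^2}{2t}\Big)\,\mathbb Ee^{\langle x,D\rangle/t}
\le e^{2a/t}\exp\Big(\frac{\|x\|^2}{2t}\Big(1+\frac at\Big)\Big).
$$
Since $t>a$, we have $1+a/t\le e^{a/t}\le t/(t-a)$. Use these bounds, average over $z_{1:n-1}$, and apply the induction hypothesis to $g$ with parameter $t-a>(n-1)a$:
$$
\mathbb E\exp\Big(\frac{\|f(S_n)\|^2}{2t}\Big)
\le\Big(\frac{t}{t-a}\Big)^2\,\mathbb E\exp\Big(\frac{\|g(S_{n-1})\|^2}{2(t-a)}\Big)
\le\Big(\frac{t}{t-a}\Big)^2\Big(\frac{t-a}{t-na}\Big)^2.\qquad\square
$$

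### 4.2 Moving the Gaussian to the expected output

**Lemma 5.** $\ \mathbb Ee^{\Delta-K}\le n+1$.

*Proof.* Take $G\sim\mathcal N(0,I)$ and $U_1,\dots,U_n$ uniform on $(0,1)$, independent of each other and of $S_n$. The $U_i$ serve only to round the losses to $\{0,1\}$. For $w\in\mathcal C$, let
$$N(w)=\sum_{i=1}^n\mathbf 1[U_i\le\ell(w,Z_i)],\qquad F(w)=\exp\Big(n\,KL\big(N(w)/n\,\Vert\,R(w,P)\big)\Big).$$
For fixed $w$, the count $N(w)$ is binomial with parameters $n$ and $p=R(w,P)$. If $p\in\{0,1\}$, then $F(w)=1$ almost surely. Otherwise the powers of $p$ and $1-p$ cancel, leaving
$$\mathbb EF(w)=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.$$
Each term is a binomial probability, so $\mathbb EF(w)\le n+1$ in all cases.

Now let $W=\mathsf A(S_n)+\sigma G=m+\sigma(G+V)$. Given $S_n$, the three variables $N(W)/n$, $R(W,P)$ and $\langle V,G\rangle$ have means $R(Q,P_n)$, $R(Q,P)$ and $0$. Jensen's inequality for the convex function $(q,p,y)\mapsto e^{nKL(q\Vert p)-y}$ gives
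$$
e^{\Delta-K}\le\mathbb E\big[F(W)\,e^{-\langle V,G\rangle-K}\,\big|\,S_n\big]=\mathbb E\big[F(m+\sigma G)\,\big|\,S_n\big].
$$
The equality is (1), applied with $S_n$ and $U_{1:n}$ held fixed. The point $m+\sigma G$ is independent of $(S_n,U_{1:n})$, so the right side has mean at most $n+1$. $\square$

### 4.3 Stability implies the risk bound

*Proof of Theorem 2.* If $\beta_n=0$, then $K=0$ and the claim follows from Lemma 5 and Markov's inequality. Otherwise put
$$a=\frac{\beta_n^2}{4\sigma^2},\qquad s=\sqrt{\tfrac12\log\tfrac1\delta},\qquad t=na\Big(1+\frac1s\Big),$$
so that $t>na$ and $t/(t-na)=1+s$. By Lemma 5, and by Lemma 4 applied to $V$ with $c=\beta_n/\sigma$, the variables
$$T_1=\frac{e^{\Delta-K}}{n+1},\qquad T_2=\frac{e^{K/t}}{(1+s)^2}$$
have mean at most $1$. Their weighted geometric mean is
$$T=\big(T_1T_2^{\,t}\big)^{1/(1+t)}=\Big(\frac{e^{\Delta}}{(n+1)(1+s)^{2t}}\Big)^{1/(1+t)}.$$
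Since $T\le(T_1+tT_2)/(1+t)$, we have $\mathbb ET\le1$. By Markov's inequality, $T\le1/\delta$ with probability at least $1-\delta$. Taking logarithms and using $\log(1/\delta)=2s^2$, this event reads
$$\Delta\le\log\frac{n+1}{\delta}+2t\big(s^2+\log(1+s)\big).\tag{2}$$
As $\log(1+s)\le s$, the last term is at most
$$2ts(1+s)=2na(1+s)^2=\frac{n\beta_n^2}{2\sigma^2}(1+s)^2.$$
Dividing by $n$ completes the proof. $\square$

## 5 Discussion

We have derived the bound of Rivasplata et al. (2018) from two exponential moments. Stability enters only through Lemma 4. Their concentration inequality for the output also follows from that lemma, because the event $T_2\le1/\delta$ implies
$$\|\mathsf A(S_n)-\mathbb E\mathsf A(S_n)\|\le\sqrt n\,\beta_n\Big(1+\sqrt{\tfrac12\log\tfrac1\delta}\Big).$$

The shorter argument also gives a somewhat tighter bound. At 95% confidence, the factor multiplying $n\beta_n^2/(2\sigma^2)$ is about $5.56$ in the original theorem, $4.95$ in Theorem 2, and $4.17$ in (2).

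## Appendix A. Proofs of the two textbook facts

**Hoeffding's lemma.** Let $\psi(u)=\log\mathbb Ee^{u\xi}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(u)$ is the variance of $\xi$ under the law reweighted by $e^{u\xi-\psi(u)}$. This law is supported in an interval of length $b$, so $\psi''\le b^2/4$. Integrating twice gives $\psi(1)\le b^2/8$. $\square$

**Gaussian shift.** This is the Cameron–Martin formula (see Bogachev, 1998). In $\mathbb R^d$, the standard normal density $\gamma$ satisfies $\gamma(x)e^{-\langle v,x\rangle-\|v\|^2/2}=\gamma(x+v)$, and (1) is a change of variables.

For $v\in\ell_2$, the series $\langle v,G\rangle=\sum_jv_jG_j$ converges almost surely and in $L^2$ to a centered normal variable of variance $\|v\|^2$. Suppose first that $\phi$ depends only on the first $d$ coordinates. The factor $\exp\big(-\sum_{j>d}(v_jG_j+v_j^2/2)\big)$ is independent of those coordinates and has mean $1$, so (1) reduces to the finite-dimensional case. The two sides of (1) therefore integrate $\phi$ against probability measures that agree on cylinder sets, and such measures are equal. $\square$
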